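# A SHORT PROOF OF THE BONNANS–COMINETTI SENSITIVITY THEOREM IN REFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Bonnans and Cominetti on the second-order expansion of the value function, and the Lipschitz behavior of approximate solutions, of a perturbed $C^2$ optimization problem in a reflexive Banach space. The hypotheses are theirs: a directional constraint qualification, existence of multipliers and of an $o(u^2)$-optimal path, a strong second-order condition, extended polyhedricity, and weak lower semicontinuity of the Hessian forms. A finite expansion and the Lipschitz bound hold exactly when the linearized problem has a solution, a proviso left implicit in the original statement. Both second-order estimates come from a single sublinear function, and the implicit function theorem comes from a single iteration that stays in a fixed ball. Beyond elementary facts on differential calculus and weak convergence, only the theorems of Baire and Hahn–Banach are used.

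**Key words.** sensitivity analysis, value function, approximate solutions, directional constraint qualification, sublinear functions, extended polyhedricity

**AMS subject classifications.** 46N10, 49K27, 49K40, 90C31

## 1. Introduction

Consider the family of problems

$$(P_u)\qquad \min_x\{f(x,u): G(x,u)\in K\},\qquad u\ge 0,$$

where $X$ and $Y$ are Banach spaces, $K\subset Y$ is closed and convex, and $f:X\times\mathbb R_+\to\mathbb R$ and $G:X\times\mathbb R_+\to Y$ are of class $C^2$. Bonnans and Cominetti [4] showed that the sensitivity of $(P_u)$ at $u=0$ can be analyzed under a directional weakening of Robinson's constraint qualification [14]. Their main result, [4, Thm. 8.1], expands the optimal value to second order and describes the difference quotients of approximate solutions. It requires a reflexive $X$ and the six hypotheses recalled in Theorem 5.1 below. Our purpose is to give a simpler, self-contained proof.

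The proof in [4] has three main tools. The first is a regularity theorem, obtained from two separate iterations. The second is a convex duality theorem, applied once at each order. The third is the calculus of second-order tangent sets [7]. The later account of Bonnans and Shapiro [6, Chap. 4], the closest other treatment we know, has the same architecture and relies on the Robinson–Ursescu theorem and on the stability of metric regularity. Directional regularity has since been generalized considerably [1, 2, 11, 12], and first-order sensitivity has been pursued in [3, 9, 12]. Constraints with curvature are treated in finite dimensions in [5].

We make two changes. The first is to work with a sublinear function $p(y)$ that measures the first-order cost of a residual $y$ in the constraint. It is defined as an infimum. Inserting a feasible point of $(P_u)$ in this infimum gives the lower estimate, and taking a near-minimizer gives the upper estimate. The same expression appears in both, so no second-order subproblem has to be dualized and no curvature term has to be introduced and then shown to vanish. One application of the Hahn–Banach theorem rewrites $p$ in terms of multipliers.

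The second change is to restore feasibility in the variable $d=(x-x_0)/u$, moving at each step toward a point of a fixed ball. The iterates then stay in that ball by convexity, and their growth need not be estimated. This one iteration also yields the open mapping property needed for the continuity of $p$.

Several ingredients are borrowed. The convex combination used in the iteration is that of [4, Lemmas A.1 and B.4], which goes back to Robinson [13], and the scheme is of Lyusternik–Graves type [8]. The Baire argument is a variant of [4, Lemma B.3]. Obtaining multipliers as subgradients of a value function is classical [15], and the extra variable $t$ in the definition of $p$ is suggested by the proof of [4, Prop. 2.2]. The argument of §4 is the usual normalization argument (see [10] and [4, §6]), arranged so that it is needed only once. No result of these works is assumed.

One point in the statement of [4, Thm. 8.1] needs care. Its finite expansion and its Lipschitz bound require the linearized problem to have a solution. This follows from a hypothesis of [4, Prop. 6.3], but it is not repeated in the theorem, and §5 shows that it cannot be dropped. Our Theorem 5.1 covers both the solvable and the unsolvable case.

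We keep the notation of [4]. The feasible set and value of $(P_u)$ are $F(u)$ and $v(u)$. For any other problem $(P)$, the feasible set, value, and solution set are $F(P)$, $v(P)$, and $S(P)$, with $\inf\emptyset=+\infty$. Closed unit balls are written $B_X$ and $B_Y$, and $\|(x,u)\|=\|x\|+|u|$. We fix a solution $x_0$ of $(P_0)$ and set

$$\mathcal L(x,\lambda,u):=f(x,u)+\langle\lambda,G(x,u)\rangle,$$
$$\Lambda_0:=\{\lambda\in N_K(G(x_0,0)):\ \mathcal L'_x(x_0,\lambda,0)=0\},$$

where $N_K$ is the normal cone. Derivatives of $\mathcal L$ refer to the variables $(x,u)$.

A *feasible path* is a family $x_u\in F(u)$, defined for small $u>0$, that tends to $x_0$ as $u\downarrow0$. It is *$o(u^i)$-optimal* if $v(u)=f(x_u,u)+o(u^i)$. As in [4], weak accumulation points are weak limits along sequences $u_j\downarrow0$.

After translations we may, and in all proofs do, assume that

$$x_0=0,\qquad f(0,0)=v(0)=0,\qquad G(0,0)=0\in K.$$

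We then write $a:=f'(0,0)$ and $A:=G'(0,0)$, and $f''$, $G''$ for the second derivatives at $(0,0)$. The convex cone $R:=\mathbb R_+K$ has as its closure the tangent cone $T$ to $K$ at $0$. Recall that $h\in T$ if and only if $\operatorname{dist}(uh,K)=o(u)$ as $u\downarrow0$.

## 2. The linearized problem and the cost of a residual

The directional constraint qualification of [4] is

$$(DCQ)\qquad 0\in\operatorname{int}\,[\,G(x_0,0)+G'(x_0,0)(X\times(0,\infty))-K\,].$$

It enters only through the following result, proved in Appendix A. Part (b) is [4, Thm. B.5].

**THEOREM A.3.** *Let $G$ be strictly differentiable at $(0,0)$ and assume (DCQ).*

(a) *There exist $n\ge1$ and $\varepsilon>0$ such that $\varepsilon B_Y\subset nK-A(nB_X\times\{1\})$.*

(b) *If $x_u=O(u)$, there exist a constant $\kappa$ and, for small $u>0$, points $\tilde x_u\in F(u)$ with $\|\tilde x_u-x_u\|\le\kappa\operatorname{dist}(G(x_u,u),K)$.*

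The linearized problem and its dual are

$$(L)\qquad \min_d\{a(d,1): A(d,1)\in T\},$$

$$(D)\qquad \max\{\mathcal L'_u(x_0,\lambda,0):\lambda\in\Lambda_0\}.$$

Throughout §§2–4 we assume $(DCQ)$ and $\Lambda_0\neq\emptyset$, and we put $\ell:=v(L)$. By Theorem A.3(a), $F(L)$ is nonempty. For $\lambda\in\Lambda_0$ and $d\in F(L)$ we have

$$\mathcal L'_u(x_0,\lambda,0)=a(d,1)+\langle\lambda,A(d,1)\rangle\le a(d,1).\tag{1}$$

Hence $v(D)\le\ell$ and $\ell$ is finite. For $y\in Y$ define

$$p(y):=\inf\{a(w,t)-t\ell:\ w\in X,\ t>0,\ A(w,t)+y\in R\}.\tag{2}$$

We call the pairs $(w,t)$ occurring in (2) *admissible for $y$*.

**PROPOSITION 2.1.** *The function $p$ is finite, sublinear, and Lipschitz. The set $S(D)$ is nonempty, $v(D)=\ell$, and*

$$p(y)=\max_{\lambda\in S(D)}\langle\lambda,y\rangle\qquad\text{for all }y\in Y.\tag{3}$$

*Proof.* By Theorem A.3(a), each $y\in\varepsilon B_Y$ has an admissible pair $(w,1)$ with $\|w\|\le n$, so $p$ is bounded above on $\varepsilon B_Y$. Scaling and adding admissible pairs shows that $p$ is positively homogeneous, nowhere $+\infty$, and subadditive. If $(w,t)$ is admissible for $0$, then $w/t\in F(L)$. Thus $p(0)\ge0$, and $p(0)=0$ by homogeneity. Now $0\le p(y)+p(-y)$ shows that $p$ is finite. Since $p\le M\|\cdot\|$ for some $M$, it is Lipschitz, and every linear form $\lambda\le p$ is continuous.

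Writing $y=k-A(w,t)$ in (2), we see that $\lambda\le p$ means

$$\langle\lambda,k\rangle\le\mathcal L'_x(x_0,\lambda,0)w+t\,[\mathcal L'_u(x_0,\lambda,0)-\ell]\qquad\text{for all }k\in R,\ w\in X,\ t>0.$$

As $k$, $w$, and $t$ range independently over cones, this is equivalent to $\lambda\in\Lambda_0$ and $\mathcal L'_u(x_0,\lambda,0)\ge\ell$. By the Hahn–Banach theorem, for each $y$ there is a linear form $\lambda\le p$ with $\langle\lambda,y\rangle=p(y)$. Together with $v(D)\le\ell$, this shows that $v(D)=\ell$, that the linear minorants of $p$ are exactly the elements of $S(D)$, and that (3) holds. □

## 3. Lower and upper estimates of the value function

For $z\in X\times\mathbb R$ put

$$q(z):=f''zz+p(G''zz)=\max_{\lambda\in S(D)}\mathcal L''(x_0,\lambda,0)zz,$$

the equality being (3). The function $q$ is homogeneous of degree two and Lipschitz on bounded sets. The quadratic approximating problem of [4] is

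$$(\tilde Q)\qquad\min\{\Gamma(d):d\in S(L)\},\qquad\text{where }\Gamma(d):=q(d,1).$$

We shall compare its value with

$$\Delta(u):=\frac{2\,[v(u)-v(0)-u\ell]}{u^2}.$$

**PROPOSITION 3.1.** *As $z=(x,u)\to0$ with $u>0$ and $x\in F(u)$,*

$$f(z)\ge u\ell+\tfrac12q(z)+o(\|z\|^2).\tag{4}$$

*Proof.* Since $G(z)\in K$, the pair $(x,u)$ is admissible for $G(z)-Az$. As $p$ is Lipschitz,

$$az-u\ell\ge p(G(z)-Az)=\tfrac12p(G''zz)+o(\|z\|^2).$$

It remains to add $f(z)-az=\frac12f''zz+o(\|z\|^2)$. □

The second-order upper estimate concerns directions $d$ such that

$$\operatorname{dist}(sA(d,1),K)=o(s^2)\qquad\text{as }s\downarrow0.\tag{5}$$

In the notation of [4] this reads $0\in T_K^2(d)$. *Extended polyhedricity* is the condition that the $d\in S(L)$ satisfying (5) are norm dense in $S(L)$.

**PROPOSITION 3.2.** (a) *For each $d\in F(L)$ there is a feasible path of the form $ud+o(u)$. Consequently $\limsup_{u\downarrow0}v(u)/u\le\ell$.*

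(b) *If $d\in S(L)$ satisfies* (5), *then $\limsup_{u\downarrow0}\Delta(u)\le\Gamma(d)$.*

*Proof.* (a) We have $\operatorname{dist}(G(ud,u),K)=o(u)$, so Theorem A.3(b) provides the path. Its cost is $u\,a(d,1)+o(u)$, and we take the infimum over $d$.

(b) Let $(w,t)$ be admissible for $y:=G''(d,1)(d,1)$, and choose $m>0$ such that $k:=A(w,t)+y\in mK$. Put $h:=u^2/2$, $s:=u-th$, and

$$z_u:=s(d,1)+h(w,t).$$

The last coordinate of $z_u$ is $u$, and $z_u=u(d,1)+O(u^2)$. Since $a(d,1)=\ell$, Taylor's formula gives

$$G(z_u)=sA(d,1)+hk+o(u^2),$$
$$f(z_u)=u\ell+h\,[\,a(w,t)-t\ell+f''(d,1)(d,1)\,]+o(u^2).$$

By (5) there exists $k_u\in K$ with $k_u=sA(d,1)+o(u^2)$. For small $u$ the point $(1-mh)k_u+mh\,(k/m)$ lies in $K$, and it differs from $G(z_u)$ by $o(u^2)$ because $hk_u=O(u^3)$. By Theorem A.3(b), an $o(u^2)$ change in the first coordinate of $z_u$ makes it feasible for $(P_u)$. This changes the cost by $o(u^2)$, so

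$$\limsup_{u\downarrow0}\Delta(u)\le a(w,t)-t\ell+f''(d,1)(d,1).$$

The infimum of the right-hand side over admissible pairs is $\Gamma(d)$. □

## 4. A growth estimate for feasible points

For $\eta>0$ let

$$C_\eta:=\{d\in X:\ \|d\|=1,\ a(d,0)\le\eta,\ A(d,0)\in T+\eta B_Y\}.$$

The second-order condition called $SOC(S(D))$ in [4] is

$$(SOC)\qquad\text{there exist }\alpha,\eta>0\text{ such that }\max_{\lambda\in S(D)}\mathcal L''_x(x_0,\lambda,0)dd\ge\alpha\ \text{ for all }d\in C_\eta.$$

The maximum here equals $q(d,0)$. The next inequality will give both the Hölder and the Lipschitz bounds on suboptimal paths.

**PROPOSITION 4.1.** *Under (SOC) there exists $M$ such that, for all $(x,u)$ near $0$ with $u>0$ and $x\in F(u)$,*

$$\|x\|^2\le M\max\{u^2,\ f(x,u)-u\ell\}.\tag{6}$$

*Proof.* Otherwise there are such points $z_j=(x_j,u_j)\to0$ for which $\tau_j:=\|x_j\|$ satisfies

$$\tau_j^2>j\max\{u_j^2,\ f(z_j)-u_j\ell\}.$$

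Then $u_j/\tau_j\to0$. With $e_j:=x_j/\tau_j$, first-order expansions give

$$a(e_j,0)=f(z_j)/\tau_j+o(1)\le o(1),\qquad A(e_j,0)=G(z_j)/\tau_j+o(1).$$

Since $G(z_j)/\tau_j\in T$, we have $e_j\in C_\eta$ for large $j$. Dividing (4) by $\tau_j^2$ yields

$$\frac1j>\frac12\,q(e_j,u_j/\tau_j)+o(1)=\frac12\,q(e_j,0)+o(1)\ge\frac\alpha2+o(1),$$

which is impossible. □

## 5. Expansion of the value function and of suboptimal paths

We can now prove [4, Thm. 8.1].

**THEOREM 5.1.** *Let $f$ and $G$ be of class $C^2$, let $X$ be reflexive, and let $x_0$ solve $(P_0)$. Assume that*

(i) *(DCQ) holds;*

(ii) $\Lambda_0\ne\emptyset$;

(iii) *(SOC) holds;*

(iv) *an $o(u^2)$-optimal path exists;*

(v) *extended polyhedricity holds;*

(vi) *$d\mapsto\mathcal L''_x(x_0,\lambda,0)dd$ is weakly lower semicontinuous for each $\lambda\in S(D)$.*

*Then the following hold.*

(a) *$\Delta(u)\to v(\tilde Q)$ as $u\downarrow0$. The limit is $+\infty$ if $S(L)=\emptyset$. If $S(L)\ne\emptyset$, it is finite and*

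$$v(u)=v(0)+u\,v(L)+\tfrac12u^2\,v(\tilde Q)+o(u^2).$$

(b) *$S(L)$ is the set of weak accumulation points of $(x_u-x_0)/u$, as $x_u$ ranges over the $o(u)$-optimal paths.*

(c) *For every $o(u^2)$-optimal path $x_u$, the weak accumulation points of $(x_u-x_0)/u$ solve $(\tilde Q)$. Moreover, $x_u=x_0+O(u)$ if and only if $S(L)\ne\emptyset$.*

*Proof.* For a path $x_u$ write $z_u:=(x_u,u)$ and $d_u:=x_u/u$.

We begin with (b). Let $x_u$ be $o(u)$-optimal. Such a path exists by (iv). Proposition 3.2(a) gives $f(z_u)-u\ell\le o(u)$, so $\|z_u\|^2=o(u)$ by (6). Then (4) gives $f(z_u)-u\ell\ge o(u)$, and therefore

$$v(u)=f(z_u)+o(u)=u\ell+o(u).\tag{7}$$

The first-order Taylor remainders of $f$ and $G$ at $z_u$ are $O(\|z_u\|^2)=o(u)$. Hence

$$a(d_u,1)\to\ell,\qquad\operatorname{dist}(A(d_u,1),T)\to0.$$

Since $T$ is weakly closed, every weak accumulation point of $d_u$ lies in $S(L)$. Conversely, if $d\in S(L)$, the path $ud+o(u)$ of Proposition 3.2(a) has cost $u\ell+o(u)$, so it is $o(u)$-optimal by (7). This proves (b).

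We turn to (a) and (c). Proposition 3.2(b), hypothesis (v), and the continuity of $\Gamma$ give

$$\limsup_{u\downarrow0}\Delta(u)\le v(\tilde Q),\tag{8}$$

which is trivially true when $S(L)=\emptyset$. Let $x_u$ be any $o(u^2)$-optimal path. By (6),

$$\|d_u\|^2\le M\max\{1,\ \tfrac12\Delta(u)+o(1)\}.\tag{9}$$

Suppose that $d_{u_j}\rightharpoonup d$ for some $u_j\downarrow0$. Then $d\in S(L)$ by (b). The sequence $d_{u_j}$ is bounded, so (4) gives $\Delta(u_j)\ge\Gamma(d_{u_j})+o(1)$. By (vi), $\Gamma$ is a supremum of weakly lower semicontinuous functions, and hence

$$\liminf_j\Delta(u_j)\ge\Gamma(d)\ge v(\tilde Q).\tag{10}$$

If $\liminf_{u\downarrow0}\Delta(u)=+\infty$, then $v(\tilde Q)=+\infty$ by (8), that is, $S(L)=\emptyset$. Otherwise, take a sequence $u_j\downarrow0$ realizing this lower limit. By (9) and reflexivity we may assume that $d_{u_j}\rightharpoonup d$. Then $S(L)\neq\emptyset$, and (8) and (10) show that $\Delta(u)$ converges to $v(\tilde Q)=\Gamma(d)\in\mathbb R$. This proves (a).

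By (a) and (10), every weak accumulation point of $d_u$ solves $(\tilde Q)$. If $S(L)\ne\emptyset$, then $\Delta$ is bounded near $0$, and (9) gives $x_u=O(u)$. Conversely, if $x_u=O(u)$, then $d_u$ has a weak accumulation point, which lies in $S(L)$. □

*Remark.* Hypothesis (v) is vacuous when $S(L)=\emptyset$, and this case can occur under (i)–(vi). The example below is not claimed as new; we recall examples of this kind from [6, Chap. 4]. Take $X=\mathbb R^2$ and $Y=\mathbb R^3$ with Euclidean norms, $x_0=0$, and

$$f(x,u)=x_1+x_2^2,\qquad G(x,u)=(x_1,x_2,u),\qquad K=\{y: y_1,y_2\ge0,\ y_1y_2\ge y_3^2\}.$$

Condition $(DCQ)$ holds because $A(1,1,\frac12)\in\operatorname{int}K$. One finds $\Lambda_0=S(D)=\{(-1,0,0)\}$. For $d\in C_\eta$ we have $|d_1|\le\eta$, so $q(d,0)=2d_2^2\ge2(1-\eta^2)$ and $(SOC)$ holds. Hypothesis (vi) is automatic in finite dimensions. The solution of $(P_u)$ is $x_2=(u^2/2)^{1/3}$, $x_1=2x_2^2$, which gives (iv).

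Problem $(L)$ minimizes $d_1$ subject to $d_1,d_2\ge0$ and $d_1d_2\ge1$. Its value $0$ is not attained. Accordingly, the solution of $(P_u)$ is not $O(u)$, and $v(u)=3(u^2/2)^{2/3}$ has no finite second-order expansion. Thus extended polyhedricity in [4, Thm. 8.1] must be read as including $S(L)\ne\emptyset$. With that reading, Theorem 5.1 gives all of its conclusions.

## 6. Conclusion

Once feasibility can be restored, the sensitivity theorem of [4] follows from reading the infimum (2) in two directions and applying the growth estimate (6). Reflexivity and hypotheses (v) and (vi) are used only for parts (a) and (c) of Theorem 5.1.

We have not reproved the estimates of [4, §§2 and 4] that retain the curvature of $K$, since the theorem does not need them. They remain relevant when extended polyhedricity fails; see [5, 6].

## Appendix A. Regularity under the directional constraint qualification

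Here $X$ and $Y$ are arbitrary Banach spaces. We keep the normalization of §1, assume $(DCQ)$, and require only that $G$ be strictly differentiable at $(0,0)$. For integers $n\ge1$ let

$$D_n:=nK-A(nB_X\times\{1\}).$$

These sets are convex, and they increase with $n$ because $0\in K$.

**LEMMA A.1.** *There exist $n\ge1$ and $\varepsilon>0$ such that $8\varepsilon B_Y\subset\overline{D_n}$.*

*Proof.* Let $y\in Y$. By $(DCQ)$ we can write $sy=k-A(w,t)$ with $s,t>0$, $k\in K$, and $w\in X$. Dividing by $t$ shows that $(s/t)y\in D_n$ for large $n$. In particular $0\in D_n$ for large $n$, and by convexity $y/n\in D_n$ for large $n$. The same holds for $-y$, so the closed sets $n\,(\overline{D_n}\cap-\overline{D_n})$ cover $Y$. By Baire's theorem one of them has an interior point. Being convex and symmetric, it contains a ball centered at $0$. □

We fix these $n$ and $\varepsilon$.

**LEMMA A.2.** *Let $\rho\ge n$ and let $C\supset nK$ be closed and convex. Let $r:\rho B_X\to\varepsilon B_Y$ be Lipschitz with constant $\varepsilon/\rho$, and put $g(d):=A(d,1)+r(d)$. For every $d\in\rho B_X$ there exists $\tilde d\in\rho B_X$ with*

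$$g(\tilde d)\in C,\qquad\|\tilde d-d\|\le\frac\rho\varepsilon\operatorname{dist}(g(d),C).$$

*Proof.* Consider a pair $(d,k)\in\rho B_X\times C$ with residual $y:=g(d)-k\ne0$. By Lemma A.1 there exists $(\bar d,\bar k)\in nB_X\times nK$ such that

$$e:=A(\bar d,1)-\bar k+8\varepsilon\frac{y}{\|y\|}\quad\text{satisfies}\quad\|e\|\le\varepsilon.$$

Put $\theta:=\|y\|/(8\varepsilon+\|y\|)$ and

$$(d^+,k^+):=(1-\theta)(d,k)+\theta(\bar d,\bar k)\in\rho B_X\times C.$$

Since $(1-\theta)y=8\varepsilon\theta\,y/\|y\|$, the new residual is

$$\begin{aligned}g(d^+)-k^+&=(1-\theta)\,(y-r(d))+\theta\Big(e-8\varepsilon\frac y{\|y\|}\Big)+r(d^+)\\&=\theta e+\theta r(d)+r(d^+)-r(d).\end{aligned}$$

Using $\theta\le\|y\|/(8\varepsilon)$, we obtain

$$\|d^+-d\|\le2\rho\theta\le\frac{\rho}{4\varepsilon}\|y\|,\qquad\|g(d^+)-k^+\|\le4\varepsilon\theta\le\frac12\|y\|.$$

Start from the given $d$ and a point $k\in C$ with $\|g(d)-k\|\le2\operatorname{dist}(g(d),C)$. Repeat this step, stopping if the residual vanishes. The residuals are at least halved each time, so the steps in $X$ have total length at most $(\rho/\varepsilon)\operatorname{dist}(g(d),C)$. The iterates therefore converge to some $\tilde d\in\rho B_X$ within that distance of $d$. Finally, $g(\tilde d)\in C$ because $g$ is continuous and $C$ is closed. □

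*Proof of Theorem* A.3. (a) Given $y\in\varepsilon B_Y$, apply Lemma A.2 with $\rho=n$, $C=nK$, and the constant map $r\equiv y$. We get $\tilde d\in nB_X$ with $A(\tilde d,1)+y\in nK$.

(b) Let $\omega(\delta)$ be the Lipschitz constant of $G-A$ on $\{z\in X\times\mathbb R_+:\|z\|\le\delta\}$. Strict differentiability means that $\omega(\delta)\to0$ as $\delta\downarrow0$. Choose $\rho\ge n$ with $\|x_u\|\le\rho u$ for small $u$, and let $u>0$ be so small that also

$$u\le1/n,\qquad2\rho\,\omega(2\rho u)\le\varepsilon.\tag{11}$$

Then $C:=K/u$ contains $nK$. On $\rho B_X$, the map $r(d):=G(ud,u)/u-A(d,1)$ has Lipschitz constant at most $\omega(2\rho u)$ and norm at most $2\rho\,\omega(2\rho u)$. So Lemma A.2 applies with $g(d)=G(ud,u)/u$ and $d=x_u/u$. The point $\tilde x_u:=u\tilde d$ satisfies

$$G(\tilde x_u,u)\in K,\qquad\|\tilde x_u-x_u\|\le\frac\rho\varepsilon\operatorname{dist}(G(x_u,u),K).\qquad\square$$

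*Remark.* The radius $\rho$ may depend on $u$. If $G$ is of class $C^2$, then $\omega(\delta)\le M\delta$ for some $M$ and all small $\delta$. Suppose $\|x_u\|\le\gamma\sqrt u$ with $4M\gamma^2<\varepsilon$, and take $\rho=n+\|x_u\|/u$. Then (11) holds for small $u$, and we obtain $\tilde x_u\in F(u)$ with

$$\|\tilde x_u-x_u\|\le\frac1\varepsilon\Big(n+\frac{\|x_u\|}u\Big)\operatorname{dist}(G(x_u,u),K).$$

This is the finer estimate of [4, Thm. B.2], without its assumption that $\operatorname{dist}(G(x_u,u),K)=O(u)$.
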